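\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{The Optimal Storage--Delay Trade-Off of Federated Unlearning Over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated unlearning (FU) schemes store training history in order to remove a user quickly. This paper determines how much time such history can save, over all storage formats and all interactive protocols. Consider $K$ users with smooth, strongly convex losses in dimension $d\ge K$, a history of $S$ bits, and a relative accuracy $\epsilon_0$. For a fixed condition number, and for $S$ ranging from the order of one stored model to the point where communication becomes unnecessary, the minimum uplink traffic is
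\[
\Theta\Big(\frac{Kd^2\log^2(1/\epsilon)}{S}+Kd\log\Big(1+\frac1{K\epsilon}\Big)\Big),\qquad \epsilon=\epsilon_04^{S/(Kd)}.
\]
For arbitrary channel gains, power limits, and energy budgets, an explicit convex program gives the optimal trade-off among delay, storage, energy, and accuracy, up to a constant factor in each. The optimal scheme stores parities of the users' gradients and repairs the gradient of the departed user like a failed storage node. At constant accuracy, it needs a factor of order $K$ less traffic than retraining, or than any scheme that fills the same storage with separate per-user records. The converse rests on a new bound for distributed summation with advice from an omniscient helper.
\end{abstract}

\begin{IEEEkeywords}
Federated unlearning, delay minimization, coded storage, communication complexity, resource allocation.
\end{IEEEkeywords}

\section{Introduction}
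\IEEEPARstart{F}{ederated} learning (FL) trains a shared model while the data stay on edge devices. When a user withdraws, the base station (BS) has to replace this model by the one that the other users would have learned alone. This task is called federated unlearning (FU). In a wireless cell, the remaining users share a narrow uplink, so the time to complete a request depends on how many bits they must send.

The usual way to shorten this time is to store information during training. FedEraser archives the users' updates and calibrates them after a request \cite{eraser}. Chen \emph{et al.} combine this calibration with an approximate Newton method in their federated unlearning network (FUN) framework, and optimize bandwidth, power, and computation to minimize its delay \cite{fun}. Other work compresses the archive \cite{medu}, applies coding to sharded training \cite{coded,shard}, or randomizes training so that recomputation is rare \cite{fats}. Each of these works analyzes a particular algorithm.

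Lower bounds are known for one resource at a time. The bit complexity of distributed optimization without any history is studied in \cite{tl,ak}. The memory needed to unlearn without contacting the remaining data is studied in \cite{ticket,space,forget}. FU lies between these settings, because the BS both keeps a history and talks to the remaining users. To our knowledge, the best achievable delay in this setting was unknown. In particular, it was not known what the BS should store, or by how much unlearning can beat retraining.

This paper answers these questions under the loss assumptions and the uplink model of \cite{fun}. Its contributions are as follows.
\begin{itemize}
\item We determine the minimum uplink traffic as a function of storage and accuracy, with no logarithmic gap (Theorem 1). The converse allows any history, unlimited interaction, data-dependent scheduling, and a free downlink.
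\item We reduce delay minimization over \emph{all} FU schemes to a convex program, up to constant factors (Theorem 2). The converse holds already for least-squares losses.
\item We give a coded scheme that attains both bounds, and prove that coding across users is necessary (Corollary 1).
\end{itemize}

Several ingredients are borrowed. The parity code and the cut-set argument adapt ideas from regenerating codes \cite{regen,layered}. The calibration uses variance reduction \cite{svrg} with quantization \cite{qsgd,ak}. Using the gradient of the forgotten data as the anchor appears in the centralized method of \cite{vru}. The main new tool is Lemma 4. Bounds for interactive estimation such as \cite{bgmnw,how} rely on the users' inputs being conditionally independent, and a history computed from all the data destroys this property. Lemma 4 handles such a history and identifies its exact exponential effect.

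Section II sets up the model. Section III states and proves the two theorems, with the longer lemmas deferred to the appendices. Section IV discusses their consequences, and Section V concludes. Table I lists the main notation.

\begin{table}[t]
\caption{List of Main Notations}
\centering
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$K$, $d$, $u$ & Number of users, model dimension, departing user\\
$\gamma$, $L$, $\kappa$ & Strong convexity, smoothness, and $\kappa=L/\gamma$\\
$\w^*$, $\widetilde\w_u$ & Trained model, and model retrained without user $u$\\
$\bm h_k$, $G$, $\Delta$ & Gradient $\nabla F_k(\w^*)$, its norm bound, and $\Delta=G/(\gamma(K-1))$\\
$S$, $\epsilon_0$, $\epsilon$ & History size, target accuracy, and $\epsilon=\epsilon_04^{S/(Kd)}$\\
$\lambda_0$, $\lambda$, $\sigma$ & $\log_2(1/\epsilon_0)$, $\log_2(1/\epsilon)$, and $S/(d\lambda_0)$\\
$\ell_k$, $U$, $T$ & Bits sent by user $k$, total traffic, and delay\\
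$\cC(T,\bm E)$ & Loads deliverable in time $T$ with energy budgets $\bm E$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}
\subsection{FL Model}
A BS serves the users $\mathcal K=\{1,\dots,K\}$. User $k$ holds a loss $F_k:\mathbb R^d\to\mathbb R$ with
\begin{equation}\label{curv}
\gamma\bm I\preceq\nabla^2F_k(\w)\preceq L\bm I,\qquad \kappa=L/\gamma>1.
\end{equation}
Training has produced the minimizer $\w^*$ of $\sum_kF_k$, which all parties know. The gradients $\bm h_k=\nabla F_k(\w^*)$ sum to zero, and we assume $\|\bm h_k\|\le G$. All parties share a random string that is independent of the losses.

Before any request arrives, the BS stores a \emph{history} $M\in\{0,1\}^S$. It may be any function of $F_1,\dots,F_K$ and the random string. Users keep their own data, and anything else cached on the devices is counted in $S$.

\subsection{FU Model}
A user $u$ leaves and, as in \cite{fun}, takes no further part. The target is the minimizer $\widetilde\w_u$ of $\widetilde F_u=\frac1{K-1}\sum_{k\ne u}F_k$. Since $\nabla\widetilde F_u(\w^*)=-\bm h_u/(K-1)$, strong convexity gives
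\[
\|\widetilde\w_u-\w^*\|\le\Delta\triangleq\frac{G}{\gamma(K-1)}.
\]
A scheme has \emph{accuracy} $\epsilon_0$ if, for all admissible losses and every $u$, its output satisfies
\begin{equation}\label{acc}
\E\|\hat\w_u-\widetilde\w_u\|^2\le\epsilon_0\Delta^2 .
\end{equation}
Up to factors depending on $\kappa$, this is the objective-gap criterion of \cite{fun}, normalized by the worst-case gap of the trained model. It also yields a removal certificate. After noise $\mathcal N(\bm0,\varsigma^2\bm I)$ is added to both $\hat\w_u$ and $\widetilde\w_u$, their Kullback--Leibler divergence is at most $\epsilon_0\Delta^2/(2\varsigma^2)$, by convexity.

The downlink is free, so we may let every user see $M$ and all earlier messages. For each value of $u$, $\w^*$, $M$, and the random string, a protocol is then a finite binary tree. At each internal node, some user $k\neq u$ sends one bit that is a measurable function of $F_k$. Each leaf carries an output. The \emph{load} $\bl=(\ell_k)$ of a leaf counts the bits that each user sends on the path to it. The \emph{traffic} $U$ is the largest value of $\sum_k\ell_k$ over all trees and leaves.

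\subsection{Transmission Model}
The uplink uses frequency-division multiple access with total bandwidth $B$ and noise density $N_0$. User $k$ has power limit $p_k^{\max}$, transmit energy budget $E_k$, and worst-case power gain $\bar g_k$ over its channel uncertainty region. These parameters are known when the scheme is designed. The loads deliverable in time $T$ form the set
\[
\cC(T,\bm E)=\Big\{\bl\ge\bm0:\ \ell_k\le Tb_k\log_2\Big(1+\frac{\bar g_kp_k}{N_0b_k}\Big)\text{ for some }b_k,p_k\ge0\text{ with }\sum_kb_k\le B,\ p_k\le p_k^{\max},\ Tp_k\le E_k\Big\}.
\]
The bound on $\ell_k$ is concave and homogeneous in $(Tb_k,Tp_k)$. Hence $\{(\bl,T,\bm E):\bl\in\cC(T,\bm E)\}$ is a convex cone. Each $\cC(T,\bm E)$ is compact and is closed under decreasing coordinates.

A scheme has \emph{delay} $T$ if the bits leading to any leaf can be delivered, in causal order, within airtime $T$ and the energy budgets. Resources may be reallocated at any time. By the cone property, every leaf of such a scheme has its load in $\cC(T,\bm E)$. Computation time is discussed in Section III-G.

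\section{Storage and Resource Allocation for Delay Minimization}
Throughout, $c$ and $C$ denote small and large positive constants that depend only on $\kappa$ and may change from line to line. The same holds for the constants in $O$, $\Omega$, and $\Theta$. We assume
\begin{equation}\label{range}
K\le d,\qquad 2^{-K}\le\epsilon_0\le c .
\end{equation}
In particular, $K$ exceeds a large constant.

\subsection{Problem Formulation}
Let $U^*(S,\epsilon_0)$ and $T^*(S,\epsilon_0,\bm E)$ be the least traffic and the infimal delay over all schemes with $S$ bits of history and accuracy $\epsilon_0$. Define
\[
\epsilon=\epsilon_04^{S/(Kd)},\quad\lambda=\log_2\frac1\epsilon,\quad\lambda_0=\log_2\frac1{\epsilon_0},\quad\sigma=\frac S{d\lambda_0},\quad\nu=\frac1{1+K\sqrt\epsilon}.
\]
Thus $\sigma$ measures the history in units of one quantized model.

\textit{Theorem 1:} If $S\ge Cd\lambda_0$ and $\epsilon\le c$, then
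\begin{equation}\label{main}
U^*(S,\epsilon_0)=\Theta\Big(\frac{Kd^2\lambda^2}{S}+Kd\log_2\Big(1+\frac1{K\epsilon}\Big)\Big).
\end{equation}
If $\epsilon\ge C$, then $U^*(S,\epsilon_0)=0$.

For unequal channels, let $T^\circ(S,\epsilon_0,\bm E)$ be the value of the following problem, or $\infty$ if it is infeasible:
\begin{subequations}\label{prog}
\begin{align}
\min_{T,\bl}\quad&T\qquad\text{s.t.}\quad\bl\in\cC(T,\bm E),\\
&\sum_{k\in\mathcal K}\Big(1-\frac{\sigma\ell_k}{d\lambda_0}\Big)^+\le\sigma,\label{P1}\\
&\sum_{k\in\mathcal K}\frac1{4^{\ell_k/d}-1+\nu}\le K^2\epsilon.\label{P2}
\end{align}
\end{subequations}
Problem \eqref{prog} is convex, since each term of \eqref{P2} equals $\sum_{i\ge0}(1-\nu)^i4^{-(i+1)\ell_k/d}$. Constraint \eqref{P1} is the cost of recovering the departed user's gradient. Constraint \eqref{P2} is the cost of learning how the remaining losses respond to its removal.

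\textit{Theorem 2:} For every network and every $S\ge d\lambda_0$,
\begin{align}
T^\circ(CS,C\epsilon_0,C\bm E)&\le C\,T^*(S,\epsilon_0,\bm E),\label{conv}\\
T^*(CS,C\epsilon_0,C\bm E)&\le C\,T^\circ(S,\epsilon_0,\bm E).\label{ach}
\end{align}
Inequality \eqref{conv} holds even if the scheme has to work only for least-squares losses.

\subsection{Coded Storage of Historical Gradients}
The BS needs $\bm h_u$ but has no room for all $K$ gradients. Every remaining user can, however, recompute its own gradient from $\w^*$. The BS can therefore store parities.

\textit{Lemma 1:} Let each user hold a string of $b\ge K$ bits. Let $\sigma\ge1$, and let $\mathcal W$ be a set of at most $2\sigma$ users. There is a history of at most $8\sigma b$ bits that lets the BS recover the string of any departed user in one round. The users in $\mathcal W$ stay silent, and every other user sends at most $3b/\sigma$ bits.

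\textit{Proof:} Store the strings of $\mathcal W$ in full. Let $q\in(\sigma,2\sigma]$ be a power of two, and let $t$ be minimal with $q^t\ge K$. Give the users distinct labels $\bm a_k\in\mathbb F_q^t$. Let $\mathcal P$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_q^t$, so that $|\mathcal P|=(q^t-1)/(q-1)<2K$.

Pad each string to at most $3b$ bits and cut it into equal blocks $z_{k,\bm\pi}$, $\bm\pi\in\mathcal P$. For every $\bm\pi\in\mathcal P$ and $\alpha\in\mathbb F_q$, store
\[
\bigoplus_{k:\,\langle\bm a_k,\bm\pi\rangle=\alpha}z_{k,\bm\pi}.
\]
The total storage is at most $2\sigma b+3qb\le8\sigma b$.

After request $u$, each remaining user $k\notin\mathcal W$ sends the blocks with $\langle\bm a_k-\bm a_u,\bm\pi\rangle=0$. These form a fraction $(q^{t-1}-1)/(q^t-1)<1/\sigma$ of its blocks. Each $z_{u,\bm\pi}$ is now the only unknown in its parity. \done

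\subsection{Compressed Calibration}
Let $\bm\delta_k(\w)=\nabla F_k(\w)-\bm h_k$. Then
\begin{equation}\label{ident}
\nabla\widetilde F_u(\w)=\frac1{K-1}\Big(\sum_{k\ne u}\bm\delta_k(\w)-\bm h_u\Big).
\end{equation}
On the ball $\mathcal B$ of radius $\Delta$ around $\w^*$, we have $\|\bm\delta_k(\w)\|\le L\Delta=\kappa G/(K-1)$. Once $\bm h_u$ is known, the users therefore need to describe only small vectors. Algorithm 1 outlines the resulting scheme, and Appendix A specifies its quantizers.

\begin{algorithm}[t]
\caption{Coded Unlearning}
\begin{algorithmic}[1]
\STATE Before any request, quantize each $\bm h_k$ and store the parities of Lemma 1.
\STATE If $s\ge4$, simulate steps 3 and 4 for every $u$, and store an $sd$-bit description of the remaining error.
\STATE On request $u$, recover the quantized $\bm h_u$ by Lemma 1.
\STATE Starting at $\w^*$, run projected gradient descent on $\mathcal B$, using \eqref{ident} with quantized $\bm\delta_k$.
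\STATE Add the stored correction for $u$, if there is one, and output the result.
\end{algorithmic}
\end{algorithm}

In the next lemma, $\epsilon$ and $\sigma$ are free parameters, and $\lambda$ and $\nu$ are defined from $\epsilon$ as above.

\textit{Lemma 2:} There are constants $c_1>0$ and $C_1\ge1$, depending only on $\kappa$, with the following property. Let $4^{-K}\le\epsilon\le c_1$ and $\sigma\ge1$, and let $s\ge0$ be an integer. Suppose that $\bl$ satisfies \eqref{P2} and that at most $2\sigma$ users have $\ell_k<d\lambda/(2\sigma)$. Then Algorithm 1 stores at most $C_1\sigma d\lambda+Kds$ bits and has accuracy $C_1\epsilon4^{-s}$. Its $j$-th round has load at most $\alpha_j\bl$, where $\sum_j\alpha_j\le C_1$. Moreover, accuracy $C_14^{-s}$ is achievable with $Kds$ stored bits and no uplink.

\textit{Proof:} See Appendix A. \done

\subsection{Necessary Conditions for Arbitrary Schemes}
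The first condition is a cut-set bound.

\textit{Lemma 3:} There is a distribution on least-squares losses with the following property. For any scheme of accuracy $\epsilon_0$, let $\bar\ell_k^{(u)}$ be the expected load of user $k$ under request $u$, with $\bar\ell_u^{(u)}=0$. Then every $\cR\subseteq\mathcal K$ satisfies
\begin{equation}\label{cut}
S+\sum_{u,k\in\cR}\bar\ell_k^{(u)}\ge(|\cR|-1)\frac{d\lambda_0}4 .
\end{equation}

\textit{Proof:} See Appendix B. \done

The second condition concerns an auxiliary problem. There are $m\le n$ players with inputs $\bm X_k\in[-1,1]^n$. A helper sees all inputs and broadcasts $S$ bits of advice. The players then run a protocol tree with shared randomness, and the leaf gives an estimate $\hat{\bm y}$ of $\sum_k\bm X_k$. For a leaf with load $\bl$, write $\beta_k=\ell_k/n$.

For $\bm\rho\in[0,1]^m$, define an input distribution $\mathbb P_{\bm\rho}$ as follows. Draw $\bm V$ uniformly from $[-1,1]^n$. Given $\bm V=\bm v$, draw the inputs independently with densities
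\begin{equation}\label{dens}
p_{k,\bm v}(\bm x)=\prod_{i=1}^n\frac12\Big(1+\frac{\rho_kv_ix_i}4\Big),\qquad\bm x\in[-1,1]^n.
\end{equation}
We say that the protocol has \emph{distortion} $D$ if, under every $\mathbb P_{\bm\rho}$, the event $\|\hat{\bm y}-\sum_k\bm X_k\|^2\le nD$ has probability at least $1/2$.

\textit{Lemma 4:} There is an absolute constant $C_0$ such that the following statements hold for every protocol of distortion $D$ and every $N\ge C_0D4^{S/n}$.
\begin{enumerate}
\item[(i)] Some leaf satisfies $\sum_k4^{-\beta_k}\le N$.
\item[(ii)] For every $\bm\rho\in[0,1]^m$, some leaf satisfies $\sum_k\rho_k^2\beta_k>1$ or $\sum_{k:\beta_k\le1}\rho_k\le\sqrt N$.
\end{enumerate}

\textit{Proof:} See Appendix C. \done

One history must serve every possible request. Different requests can probe independent parts of the same losses, so together they solve a summation problem whose dimension is of order $Kd$.

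\textit{Lemma 5:} An FU scheme with $S$ bits of history, accuracy $\epsilon_0$, traffic $U$, and delay $T$ yields the following summation protocols. Each has $S$ bits of advice and distortion $CK^2\epsilon_0$.
\begin{enumerate}
\item[(a)] A protocol with $m=\lfloor K/2\rfloor$ and $n=Kd$, in which every leaf has $\sum_k\beta_k\le U/d$.
\item[(b)] For any set $\mathcal H$ of at most $\lceil K/2\rceil$ users, a protocol with players $\mathcal H$ and $n\ge Kd/16$. Every leaf has $d\bm\beta\in2\cC(T,\bm E)$, where $\bm\beta$ is extended by zeros. Only least-squares losses are used.
\end{enumerate}

\textit{Proof:} See Appendix D. \done

\subsection{Minimum Uplink Traffic}
\textit{Proof of Theorem 1:} We first construct a scheme. Put
\[
S_1=\min\{S,2C_1Kd\},\quad\sigma'=\frac{S_1}{2C_1d\lambda},\quad s=\Big\lfloor\frac{S-S_1}{Kd}\Big\rfloor,\quad\epsilon'=\frac{\epsilon}{C_14^{2C_1+1}}.
\]
We have $\sigma'\ge1$, because $\lambda\le\lambda_0\le K$ and $S\ge Cd\lambda_0$. Since $\epsilon\le c$, we also have $\epsilon'\ge\epsilon^2\ge4^{-K}$. Apply Lemma 2 with parameters $\epsilon',\sigma',s$ and
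\[
\ell_k=d\lambda/\sigma'+d\log_4(1+1/(K\epsilon')).
\]
The storage is at most $S_1+Kds\le S$, and the accuracy is $C_1\epsilon'4^{-s}\le\epsilon_0$. The traffic is bounded by \eqref{main} with $S_1$ in place of $S$ in the first term. If $S_1<S$, that term is $O(d\lambda^2)$. It is then absorbed by the second term, because $\lambda\le K$ gives
\[
K\log_2(1+2^\lambda/K)\ge\lambda\log_2(1+2^\lambda/\lambda)\ge c\lambda^2 .
\]
The claim for $\epsilon\ge C$ follows from the last sentence of Lemma 2 with $s=\lfloor S/(Kd)\rfloor$.

Next, we show that the second term of \eqref{main} is necessary. Apply Lemma 4 to the protocol of Lemma 5(a), with $N=CK^2\epsilon$. Part (i) and Jensen's inequality give $m4^{-U/(md)}\le N$, so
\begin{equation}\label{logbound}
U\ge\frac{md}2\log_2\frac1{CK\epsilon}.
\end{equation}
If $U\le md/2$, every leaf has at least $m/2$ players with $\beta_k\le1$. Take $\rho_k=4\sqrt N/m$, which is at most one because $\epsilon\le c$. The second alternative in (ii) is then impossible, and the first gives $U\ge cd/\epsilon$. Thus $U\ge cd\min\{K,1/\epsilon\}$ in all cases. This bound proves the second term when $K\epsilon$ exceeds a small constant, and \eqref{logbound} proves it otherwise.

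For the first term, let $r=1+\lceil8S/(d\lambda)\rceil\le10S/(d\lambda)$. If $r\le K$, average \eqref{cut} over all sets of size $r$ and use $\lambda\le\lambda_0$ to obtain
\[
S+\frac{r(r-1)}{K-1}U\ge(r-1)\frac{d\lambda}4 .
\]
Hence $U\ge(K-1)d\lambda/(8r)\ge cKd^2\lambda^2/S$. If $r>K$, the first term is at most $16d\lambda$, which the second term absorbs. \done

\subsection{Minimum Delay}
\textit{Proof of Theorem 2:} Let $(T,\bl)$ be feasible for \eqref{prog}. By \eqref{P1}, at most $2\sigma$ users have $\ell_k<d\lambda_0/(2\sigma)$. If $\epsilon\le c_1$, apply Lemma 2 with $s=\lfloor S/(Kd)\rfloor$. Round $j$ takes time $\alpha_jT$ and energy $\alpha_j\bm E$, which proves \eqref{ach}. If $\epsilon>c_1$, the scheme without uplink already has accuracy $4C_1\epsilon_0/c_1$.

For \eqref{conv}, take any scheme of delay $T$ and write $\cC=\cC(T,\bm E)$. We find one load vector for each of \eqref{P1} and \eqref{P2}. Both steps use the minimax theorem for continuous convex--concave functions on compact convex sets.

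\emph{1) Constraint \eqref{P1}.} Put $r=10\sigma$. We claim that for each $\bm y\in[0,1]^K$, some $\bl\in\cC$ satisfies
\begin{equation}\label{mm1}
\sum_ky_k\Big(1-\frac{8r\ell_k}{d\lambda_0}\Big)\le r.
\end{equation}
Let $Z=\sum_ky_k$. If $Z\le r$, take $\bl=\bm0$. Otherwise, put each user $k$ into $\cR$ independently with probability $\pi_k=ry_k/Z$, and let $\bl=\frac1r\sum_u\pi_u\bar\bl^{(u)}\in\cC$. The expectation of \eqref{cut} gives
\[
r\sum_k\pi_k\ell_k\ge\frac{(r-1)d\lambda_0}4-S\ge\frac{rd\lambda_0}8 .
\]
So the left side of \eqref{mm1} is nonpositive, which proves the claim. By the minimax theorem, a single $\bl\in\cC$ satisfies \eqref{mm1} for all $\bm y$. This vector satisfies \eqref{P1} with $80\sigma$ in place of $\sigma$.

\emph{2) Constraint \eqref{P2}.} Split $\mathcal K$ into two halves, and let $\mathcal H$ be either one. Apply Lemma 4 to the protocol of Lemma 5(b), with $N=CK^2\epsilon_04^{16S/(Kd)}$. All leaves lie in the compact convex set $\mathcal D=\{\bm\beta\in\mathbb R_+^{\mathcal H}:d\bm\beta\in2\cC\}$. Part (i) gives $\bm\beta'\in\mathcal D$ with $\sum_k4^{-\beta'_k}\le N$.

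For $\bm y\in[0,\sqrt N]^{\mathcal H}$, put $Z=\sum_ky_k$ and
\[
\Lambda(\bm y,\bm\beta)=Z-2\sum_k(y_k+y_k^2)\beta_k .
\]
If $Z\le4N$, then $\Lambda(\bm y,\bm0)\le4N$. If $Z>4N$, then some leaf has $\Lambda(\bm y,\bm\beta)\le0$. Otherwise, with $\bm\rho=\bm y/\sqrt Z$, every leaf would satisfy
\[
\sum_k\rho_k^2\beta_k<\frac12,\qquad\sum_{k:\beta_k\le1}\rho_k\ge\frac{Z-\sum_ky_k\beta_k}{\sqrt Z}>\frac{\sqrt Z}2>\sqrt N,
\]
contrary to (ii). By the minimax theorem, some $\bm\beta''\in\mathcal D$ has $\Lambda(\bm y,\bm\beta'')\le4N$ for all $\bm y$.

Choose $y_k=\min\{\sqrt N,1/(8\beta''_k)\}$ if $\beta''_k\le1/4$, and $y_k=0$ otherwise. Each user then contributes at least $y_k/4$ to $\Lambda$, so
\begin{equation}\label{mm2}
\sum_{k:\beta''_k\le1/4}\min\Big\{\sqrt N,\frac1{8\beta''_k}\Big\}\le16N .
\end{equation}

Set $\ell_k=d(\beta'_k+8\beta''_k)$, and consider \eqref{P2} with $\epsilon$ replaced by $4096N/K^2$. A user with $\beta''_k>1/4$ contributes at most $4^{-\beta'_k}$. If any user has $\beta''_k\le1/4$, then \eqref{mm2} forces $N\ge1/256$, and hence $1/\nu=1+64\sqrt N\le80\sqrt N$. Such a user contributes at most $\min\{1/\nu,1/(8\beta_k'')\}$, which is at most $80$ times its term in \eqref{mm2}. The two halves together contribute at most $2(N+1280N)\le4096N$, as required.

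Finally, add the vectors from the two steps. Their sum lies in $C\cC=\cC(CT,C\bm E)$. Increasing $\bl$ preserves both constraints. Constraint \eqref{P1} is preserved when $\sigma$ grows or $\lambda_0$ shrinks. Constraint \eqref{P2} is preserved when $\epsilon$ is multiplied by $a\ge1$, since its left side grows by a factor of at most $\sqrt a$. The sum is therefore feasible for the parameters $(CS,C\epsilon_0,C\bm E)$. \done

\subsection{Complexity Analysis}
Algorithm 1 has $O(\lambda)$ rounds, and a user evaluates at most one local gradient per round. Local computation thus adds the time of $O(\lambda)$ gradient evaluations to the airtime, apart from quantization, whose cost we do not optimize. The converse bounds remain valid when computation is charged.

Building the parities requires one upload of $O(d\lambda)$ bits per user at the end of training. The corrections in step 2 require all $K$ removals to be solved offline. They are needed for order optimality only when $S$ is much larger than $Kd$.

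\section{Implications}
\subsection{Impact of Storage}
Suppose that $K\epsilon_0\ge1$. For $Cd\lambda_0\le S\le Kd$, Theorem 1 reads
\[
U^*=\Theta\big(Kd^2\lambda_0^2/S+d/\epsilon_0\big).
\]
Traffic first falls in inverse proportion to storage. It levels off at order $d/\epsilon_0$, independently of $K$, once $S$ reaches order $Kd\epsilon_0\lambda_0^2$. Further storage gains only a constant factor until $S$ reaches order $Kd$. Beyond that point, traffic decays like $4^{-S/(Kd)}$. It vanishes at $S=Kd(\lambda_0/2+O(1))$, which is the cost of storing every possible answer.

\subsection{Impact of Coding}
Call a history \emph{separable} if it consists of records $M_1,\dots,M_K$ of fixed lengths, where $M_k$ depends only on $F_k$, $\w^*$, and the random string. An archive of individually compressed updates is separable whenever $\w^*$ determines the global training iterates. This is the case for gradient descent on the losses of Lemma 3, which are the only losses used in the next proof.

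\textit{Corollary 1:} Every scheme with a separable history has $U\ge(K-1)d\lambda_0/8-S$.

\textit{Proof:} In Appendix B, the records of users outside $\cR$ are determined by the conditioning and $\w^*$. Thus $S$ in \eqref{cut} can be replaced by the total length of the records of $\cR$. Summing over all two-element sets gives $(K-1)S+KU\ge K(K-1)d\lambda_0/8$. \done

The case $S=0$ covers retraining, even from the warm start $\w^*$. At $S=Kd$, a separable history still needs $\Omega(Kd\lambda_0)$ uplink bits, whereas a coded history needs $O(d/\epsilon_0)$. For comparison, the algorithm of \cite{fun} has every remaining user upload $d$-dimensional vectors in every round.

\subsection{Impact of Weak Channels}
In \cite{fun}, the weakest link limits every round. Problem \eqref{prog} lets weak users stay silent. Any set of at most $\min\{\sigma,K\sqrt\epsilon/4\}$ users can be assigned $\ell_k=0$, provided that the others are assigned $d\lambda_0/\sigma+d\log_4(1+2/(K\epsilon))$. Conversely, the constraints allow at most $\min\{\sigma,K\sqrt\epsilon\}$ silent users. For $S\le Kd$, Theorem 2 thus shows that the number of unusable links that FU can tolerate is of order $\min\{\sigma,K\sqrt{\epsilon_0}\}$.

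\section{Conclusion}
We have characterized the uplink cost of removing a user as a function of the stored history, and have reduced delay minimization over all schemes to a convex program. An order-optimal history consists of parities of the users' gradients, supplemented by precomputed corrections when storage is plentiful. The bounds are worst-case and concern one request, after which the history has to be erased and rebuilt. The sharp dependence on $\kappa$, the regime $K>d$, and simultaneous requests remain open.

\appendices
\section{Proof of Lemma 2}
\emph{1) Quantizers.} For $0<\eta\le1$, a ball of radius $R$ in $\mathbb R^d$ has an $\eta R$-net with at most $(3/\eta)^d$ points. We also need, for $\|\bm x\|\le R$ and $\omega>0$, an unbiased quantizer $Q(\bm x;R,\omega)$ with mean squared error at most $\omega R^2$. We build one that uses at most $1+Cd\log_2(1+1/\omega)$ bits from the standard one-bit Gaussian estimator.

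Draw $\bm\xi\sim\mathcal N(\bm0,\bm I)$ and an independent sign $\zeta$ with mean $\|\bm x\|/R$. Send the bit $\zeta\,\mathrm{sign}\langle\bm\xi,\bm x\rangle$, and let the receiver multiply it by $\sqrt{\pi/2}\,R\bm\xi$. The result has mean $\bm x$ and second moment at most $2dR^2$. For $\omega\ge1$, average $\lceil2d/\omega\rceil$ independent copies. For $\omega<1$, first use a net with $\eta=\sqrt\omega$, and then apply $Q(\cdot\,;\sqrt\omega R,1)$ to the residual. Each call uses a fresh part of the shared random string.

\emph{2) Repair.} Quantize each $\bm h_k$ by a net with error $\sqrt\epsilon G$, using an index of $b$ bits with $d\le b\le Cd\lambda$. Apply Lemma 1 with $\mathcal W=\{k:\ell_k<d\lambda/(2\sigma)\}$. This stores at most $C\sigma d\lambda$ bits, and the repair round has load at most $C\bl$.

In what follows, the BS takes gradient steps of size $1/L$ and projects onto $\mathcal B$. If its estimate of \eqref{ident} has error $\bm e$, then \eqref{curv} gives
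\begin{equation}\label{step}
\|\w_{j+1}-\widetilde\w_u\|\le(1-1/\kappa)\|\w_j-\widetilde\w_u\|+\|\bm e\|/L .
\end{equation}
The quantization of $\bm h_u$ contributes at most $\sqrt\epsilon L\Delta$ to $\|\bm e\|$.

\emph{3) Calibration for $\epsilon\ge K^{-4}$.} Put $\omega_k=1/(4^{\ell_k/d}-1)$. Call a remaining user active if $\omega_k\le1/\nu$. The other users send nothing, and their $\bm\delta_k$ is replaced by zero. By \eqref{P2}, there are at most $2K\sqrt\epsilon$ inactive users, and the active ones satisfy $\sum_k\omega_k\le2K^2\epsilon$.

Let $\theta=\epsilon+1/K$ and $J=\lceil2\kappa\ln(1/\theta)\rceil$. Since $4^{-K}\le\epsilon\le c_1$, we can make $\theta$ as small as needed by the choice of $c_1$. Run six epochs of $J$ steps each. At the start $\w_0$ of an epoch, each active user sends $Q(\bm\delta_k(\w_0);L\Delta,\omega_k)$. At step $j$, it sends
\[
Q\big(\bm\delta_k(\w_j)-\bm\delta_k(\w_0);\,L\|\w_j-\w_0\|,\,J(1+\omega_k)\big).
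\]
The BS adds the two messages to estimate $\bm\delta_k(\w_j)$.

Let $e_j=(\E\|\w_j-\widetilde\w_u\|^2)^{1/2}/\Delta$, and measure the root-mean-square gradient error in units of $L\Delta$. The inactive users contribute at most $4\sqrt\epsilon$. The quantization errors of different users are conditionally independent and centered. Hence the initial messages contribute at most $3\sqrt\epsilon$, and the messages of step $j$ contribute at most $3\sqrt{J\theta}(e_j+e_0)$. By \eqref{step} and Minkowski's inequality,
\[
e_{j+1}\le(1-1/\kappa)e_j+3\sqrt{J\theta}\,(e_j+e_0)+8\sqrt\epsilon .
\]
For small $\theta$, we have $3\sqrt{J\theta}\le1/(2\kappa)$, and therefore
\[
e_J\le(\theta+6\kappa\sqrt{J\theta})e_0+16\kappa\sqrt\epsilon\le\theta^{1/3}e_0+16\kappa\sqrt\epsilon .
\]
The first epoch starts with $e_0\le1$. After six epochs, the error is at most $\theta^2+96\kappa\sqrt\epsilon\le C\sqrt\epsilon$, because $K^{-2}\le\sqrt\epsilon$.

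An initial message has at most $1+C\ell_k$ bits. A step message has at most $1+C\ell_k/J$ bits, since $1/(1+\omega_k)\le2\ell_k/d$. Every active user satisfies
\[
\ell_k\ge d\log_4(1+\nu)\ge K\nu/2\ge1/(4\sqrt\theta)\ge cJ,
\]
so the additive ones are absorbed. This gives $\sum_j\alpha_j\le C$.

\emph{4) Calibration for $\epsilon<K^{-4}$.} Now \eqref{P2} implies $4^{-\ell_k/d}\le K^2\epsilon\le\sqrt\epsilon$, so every user has $\ell_k\ge d\lambda/4$. We use differential quantization, as in \cite{ak}. Let $r=1-1/(2\kappa)$, and let $J=O(\lambda)$ be the least integer with $r^J<4\kappa\sqrt\epsilon$. The BS keeps estimates $\bm y_{k,j}$ of $\bm\delta_k(\w_j)$ such that
\[
\|\w_j-\widetilde\w_u\|\le r^j\Delta,\qquad\|\bm y_{k,j}-\bm\delta_k(\w_j)\|\le r^jL\Delta/(4\kappa).
\]
Both inequalities hold for $\w_0=\w^*$ and $\bm y_{k,0}=\bm0$. For $j<J$, inequality \eqref{step} gives the first one at $j+1$. It follows that $\|\bm\delta_k(\w_{j+1})-\bm y_{k,j}\|\le3r^jL\Delta$. Sending this difference by a net with $\eta=1/(24\kappa)$ gives the second one. Each round costs $Cd\le C\ell_k/J$ bits per user, and the final error is at most $4\kappa\sqrt\epsilon\Delta$.

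\emph{5) Correction.} For each $u$, let $\bm x_u$ be $\widetilde\w_u$ minus the calibrated model. This vector is determined by the losses and the random string, so the history may depend on it. Also, $\|\bm x_u\|\le2\Delta$.

For $s\ge4$, round $\|\bm x_u\|$ up to a positive multiple of $2^{-d}\Delta$ and store this radius in at most $2d$ bits. Use another $(s-2)d$ bits for a net of the ball with that radius. After correction, the error is at most
\[
12\cdot2^{-s}\big(\|\bm x_u\|+2^{-d}\Delta\big).
\]
For $s\le3$, the same bound holds without any correction. Since $2^{-d}\le\sqrt\epsilon$, the accuracy is $C\epsilon4^{-s}$. Applying this step directly to $\bm x_u=\widetilde\w_u-\w^*$ proves the last claim. \done

\section{Proof of Lemma 3}
We may assume $\lambda_0\ge26$. Let $b=\lfloor(\lambda_0-5)/2\rfloor$, draw the vectors $\bm X_k$ independently and uniformly from $\{0,\dots,2^b-1\}^d$, and set
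\[
F_k(\w)=\frac\gamma2\|\w\|^2-\frac G{2^b\sqrt d}\langle\bm X_k,\w\rangle .
\]
These losses are admissible. Like every positive definite quadratic, they are least-squares losses up to an additive constant. Knowing $\w^*$ is equivalent to knowing $\sum_k\bm X_k$, and
\[
\bm X_u=\sum_k\bm X_k-2^b\sqrt d\,\widetilde\w_u/\Delta .
\]
Substitute $\hat\w_u$ for $\widetilde\w_u$ and round to integers. Rounding at most doubles each error. By \eqref{acc}, the mean squared error per coordinate is thus at most $4\cdot4^b\epsilon_0\le1/8$. An integer random variable with second moment $a$ has entropy at most $\frac12\log_2(2\pi e(a+1/12))$, as one sees by adding uniform noise and comparing with a Gaussian. By concavity, the error vector has entropy at most $d$.

Inequality \eqref{cut} is trivial for $|\cR|\le1$, so let $r=|\cR|\ge2$. Condition on the random string and on all $\bm X_k$ with $k\notin\cR$. The remaining vectors have entropy $rdb$. They are determined by the following data, revealed in order:
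\begin{itemize}
\item their sum, which has entropy at most $d(b+\log_2r)$;
\item the history, which has entropy at most $S$;
\item the transcripts of all requests $u\in\cR$;
\item the $r$ error vectors, which have total entropy at most $rd$.
\end{itemize}
In each transcript, the bits of users outside $\cR$ are determined by what precedes them. The other bits form a prefix-free description of the transcript. The transcripts therefore have conditional entropy at most $\sum_{u,k\in\cR}\bar\ell_k^{(u)}$. Using $\log_2r\le r-1$, we obtain
\[
S+\sum_{u,k\in\cR}\bar\ell_k^{(u)}\ge d\big((r-1)b-2r+1\big)\ge(r-1)d(b-3)\ge(r-1)d\lambda_0/4 .
\]
\done

\section{Proof of Lemma 4}
All constants in this appendix are absolute. We use the following inequality of Bobkov and Chistyakov \cite{bc}. If independent random vectors in $\mathbb R^n$ have densities bounded by $H_1,H_2,\dots$, then their sum has a density bounded by $(e/\sum_kH_k^{-2/n})^{n/2}$. We also use that a ball of radius $\sqrt{nD}$ has volume at most $(2\pi eD)^{n/2}$.

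Given $\bm\rho$, fix the shared randomness so that the success probability under $\mathbb P_{\bm\rho}$ is at least $1/2$. Let $\tau$ range over the leaves of all $2^S$ trees, one tree for each value of the advice. The inputs that lead to $\tau$ in its own tree form a product set $\prod_kR_k^\tau$. This set does not impose the condition that the helper chose that tree, and dropping the condition only increases the probabilities bounded below.

\emph{1) Smoothing the leaves.} Formula \eqref{dens} defines a density bounded by one for every $\bm v\in[-2,2]^n$. For a leaf $\tau$ with load $\bl$, put
\[
\phi_k(\bm x)=\bm1[\bm x\in R_k^\tau]+2^{-\ell_k},\qquad f_k^\tau(\bm v)=\int\phi_k\,p_{k,\bm v},\qquad\tilde p_{k,\bm v}=\frac{\phi_k\,p_{k,\bm v}}{f_k^\tau(\bm v)} .
\]
Then $\tilde p_{k,\bm v}\le2^{\ell_k+1}p_{k,\bm v}$. Moreover,
\begin{equation}\label{mass}
\sum_\tau\prod_kf_k^\tau(\bm v)\le2^{S+m}.
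\end{equation}
To see this, expand the product into $2^m$ terms. Each term is the probability of reaching $\tau$ when a fixed subset of the players send fair coin flips. It therefore sums to one over the leaves of each tree.

Let $\cA$ be a nonempty set of players, and let $\mathcal O$ be a ball of radius $\sqrt{nD}$. Applying the density inequality to the $\tilde p_{k,\bm v}$ gives
\begin{equation}\label{small}
\Pr\Big[\bm X_k\in R_k^\tau\ \forall k\in\cA,\ \sum_{k\in\cA}\bm X_k\in\mathcal O\ \Big|\ \bm V=\bm v\Big]\le\min\Big\{1,\frac{CD}{\sum_{k\in\cA}4^{-\beta_k}}\Big\}^{n/2}\prod_{k\in\cA}f_k^\tau(\bm v).
\end{equation}

For (i), take $\bm\rho=\bm0$, let $\cA$ contain all players, and center $\mathcal O$ at the output $\hat{\bm y}_\tau$. Summing \eqref{small} over $\tau$ yields
\[
\frac12\le2^{S+m}\max_\tau\Big(\frac{CD}{\sum_k4^{-\beta_k}}\Big)^{n/2}.
\]
Since $m\le n$, this proves (i).

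\emph{2) The likelihood of a leaf has no sharp peak.} For (ii), we may assume that every leaf has $\sum_k\rho_k^2\beta_k\le1$. Let $\cA(\tau)=\{k:\beta_k\le1\}$. For fixed inputs $\bm x=(\bm x_k)_{k\notin\cA(\tau)}$, define
\[
\Phi_{\tau,\bm x}(\bm v)=\prod_{k\in\cA(\tau)}f_k^\tau(\bm v)\prod_{k\notin\cA(\tau)}p_{k,\bm v}(\bm x_k).
\]
We claim that
\begin{equation}\label{peak}
\Phi_{\tau,\bm x}(\bm v)\le\int_{[-2,2]^n}\Phi_{\tau,\bm x}(\bm v')\,d\bm v'\qquad\text{for all }\bm v\in[-1,1]^n .
\end{equation}

Under $p_{k,\bm v}$, the score $\bm s=\nabla_{\bm v}\ln p_{k,\bm v}$ has independent centered coordinates bounded in absolute value by $\rho_k/2$. Its mean under $\tilde p_{k,\bm v}$ is $\nabla\ln f_k^\tau(\bm v)$. For every $\bm a\in\mathbb R^n$, Jensen's inequality and Hoeffding's lemma give
\[
\langle\bm a,\nabla\ln f_k^\tau\rangle\le\ln\E_{\tilde p}\,e^{\langle\bm a,\bm s\rangle}\le(\ell_k+1)\ln2+\rho_k^2\|\bm a\|^2/8 .
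\]
Optimizing over $\bm a$ yields $\|\nabla\ln f_k^\tau\|^2\le\rho_k^2(\ell_k+1)$. For $k\notin\cA(\tau)$, we have $\ell_k>n$, so the factor $p_{k,\bm v}(\bm x_k)$ obeys the same bound.

Every factor $f$ of $\Phi=\Phi_{\tau,\bm x}$ is affine in each coordinate $v_i$. Hence $\partial_i^2\ln f=-(\partial_i\ln f)^2$, and
\[
\sum_i|\partial_i^2\ln\Phi|\le\sum_k\rho_k^2(\ell_k+1)\le2n .
\]
Let $\bm\xi$ be uniform on $[-1,1]^n$. For $0\le t\le1$, integration by parts in each $\xi_i$ gives
\[
\frac d{dt}\E\ln\Phi(\bm v+t\bm\xi)=t\sum_i\E\Big[\frac{1-\xi_i^2}2\,\partial_i^2\ln\Phi(\bm v+t\bm\xi)\Big]\ge-tn .
\]
Integrating over $t$ and applying Jensen's inequality, we get $\Phi(\bm v)\le e^{n/2}\,\E\Phi(\bm v+\bm\xi)$. The density of $\bm\xi$ is $2^{-n}$ and $\sqrt e<2$, so \eqref{peak} follows.

\emph{3) An accurate sum localizes $\bm V$.} By the pigeonhole principle, there is a set $\cA$ such that, with probability at least $2^{-m-1}$, the protocol succeeds at a leaf with $\cA(\tau)=\cA$. Let $P=\sum_{k\in\cA}\rho_k$. It suffices to prove $P^2\le CD4^{S/n}$, and we may assume $P>0$.

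We have $\E[\bm X_k\mid\bm V]=\rho_k\bm V/12$. Given $\bm V$, the vector $\bm Z=\sum_{k\in\cA}\bm X_k-P\bm V/12$ has independent sub-Gaussian coordinates with variance proxy $|\cA|$. Thus $\E\exp(\|\bm Z\|^2/(4|\cA|))\le2^{n/2}$, and
\[
\Pr\big[\|\bm Z\|^2>16n|\cA|\big]\le(\sqrt2e^{-4})^n\le2^{-m-2}.
\]
So, with probability at least $2^{-m-2}$, the protocol succeeds at a leaf with $\cA(\tau)=\cA$ and, in addition,
\[
\Big\|\bm V-\frac{12}P\Big(\hat{\bm y}_\tau-\sum_{k\notin\cA}\bm X_k\Big)\Big\|\le\frac{12\sqrt n}P\big(\sqrt D+4\sqrt{|\cA|}\big).
\]
For fixed $\tau$ and fixed inputs $\bm x$ outside $\cA$, this confines $\bm V$ to a ball of volume at most $(C(D+|\cA|)/P^2)^{n/2}$.

We now bound the probability of this event from above. Apply \eqref{small} to the inputs in $\cA$, using $\sum_{k\in\cA}4^{-\beta_k}\ge|\cA|/4$. Then integrate $\bm v$ over the ball using \eqref{peak}, integrate $\bm x$ over $\prod_{k\notin\cA}R_k^\tau$, and sum over $\tau$. This gives
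\[
2^{-m-2}\le\Big(\min\Big\{1,\frac{CD}{|\cA|}\Big\}\frac{C(D+|\cA|)}{P^2}\Big)^{n/2}\int_{[-2,2]^n}\sum_{\tau:\cA(\tau)=\cA}\int\Phi_{\tau,\bm x}(\bm v')\,d\bm x\,d\bm v' .
\]
The first factor is at most $(CD/P^2)^{n/2}$. The inner integral is at most $\prod_kf_k^\tau(\bm v')$, so \eqref{mass} bounds the second factor by $4^n2^{S+m}$. Since $m\le n$, we conclude that $P^2\le CD4^{S/n}$. \done

\section{Proof of Lemma 5}
Let $\mu=(L+\gamma)/2$, and let $\bm e_i$ be the standard basis vectors. In both constructions, the players build losses from their inputs, the trained model is always $\w^*=\bm0$, and the history serves as the advice. The players then run the protocols of several requests one after another, each time on the original losses and history.

\emph{Part (a).} Put
\[
\bm h_k=G\Big(\bm e_k-\frac1K\sum_{i=1}^K\bm e_i\Big),\qquad\bm z_u=\frac{\bm h_u}{\mu(K-1)},\qquad R=\frac{\gamma\Delta}{2\mu}.
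\]
The balls of radius $R$ around the points $\bm z_u$ are disjoint and avoid the origin. Fix a smooth radial cutoff $\chi$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Its first two derivatives are bounded independently of $d$. For blocks $\bm x_{k,u}\in[-1,1]^d$, define
\[
F_k(\w)=\frac\mu2\|\w\|^2+\langle\bm h_k,\w\rangle-\frac a{\sqrt d}\sum_{u\in\mathcal K}\chi\Big(\frac{\w-\bm z_u}R\Big)\langle\bm x_{k,u},\w-\bm z_u\rangle .
\]
The Hessian of the last term has norm at most $Ca/R$. Choose $a=c\gamma\Delta$ small enough that \eqref{curv} holds and $a/\mu\le R/4$. Then $\w^*=\bm0$, $\nabla F_k(\bm0)=\bm h_k$, and
\begin{equation}\label{embed}
\widetilde\w_u=\bm z_u+\frac a{\mu\sqrt d\,(K-1)}\sum_{k\ne u}\bm x_{k,u}.
\end{equation}
Indeed, this point lies within $R/4$ of $\bm z_u$, where the cutoff equals one, and $\nabla\widetilde F_u$ vanishes there.

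Player $i$ simulates users $2i-1$ and $2i$, and cuts its input into $K$ blocks of length $d$. It gives block $u=2i-1$ to user $2i$, and all other blocks to user $2i-1$. Unassigned blocks are zero. The sum in \eqref{embed} is then block $u$ of $\sum_i\bm X_i$.

Running all $K$ requests estimates $\sum_i\bm X_i$ with mean squared error at most $CnK^2\epsilon_0$. Markov's inequality gives the claimed distortion. At most $KU$ bits are sent, so $\sum_i\beta_i\le U/d$.

\emph{Part (b).} Let $p=\lfloor K/4\rfloor$, $d'=d-p\ge d/2$, and $n=pd'\ge Kd/16$. View the input of player $k\in\mathcal H$ as a $d'\times p$ matrix $\bm X_k$, and put $\bm X_k=\bm0$ for $k\notin\mathcal H$.

Under any $\mathbb P_{\bm\rho}$, the entries of a single input are independent and uniform on $[-1,1]$. By \cite[Theorem 4.4.5]{versh}, there is an absolute constant $C_2$ such that its operator norm exceeds $C_2\sqrt d$ with probability at most $2e^{-d}$. A player whose matrix exceeds this bound replaces it by zero. The probability that any player does so is at most $2Ke^{-d}\le1/4$.

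Choose distinct users $u_1,u_1',\dots,u_p,u_p'$ outside $\mathcal H$. Set $\bm h_{u_i}=G\bm e_i$ and $\bm h_{u_i'}=-G\bm e_i$, and set $\bm h_k=\bm0$ for all other users. Write $\w=(\w^{(1)},\w^{(2)})\in\mathbb R^p\times\mathbb R^{d'}$, and define
\[
F_k(\w)=\frac\mu2\|\w\|^2+\langle\bm h_k,\w\rangle+a\langle\w^{(2)},\bm X_k\w^{(1)}\rangle,\qquad a=\frac{L-\gamma}{2C_2\sqrt d}.
\]
These quadratics are admissible, and $\w^*=\bm0$. The matrix $\bm Y=\frac a{\mu(K-1)}\sum_k\bm X_k$ has operator norm less than one.

Let $\bm W_1$ and $\bm W_2$ be the upper and lower blocks of the matrix with columns $\widetilde\w_{u_1},\dots,\widetilde\w_{u_p}$. The optimality conditions give
\[
\bm W_2=-\bm Y\bm W_1,\qquad\bm W_1=\frac{\gamma\Delta}\mu(\bm I-\bm Y^T\bm Y)^{-1}\succeq\frac{\gamma\Delta}\mu\bm I .
\]
Running the requests $u_1,\dots,u_p$ gives estimates $\hat{\bm W}_1$ and $\hat{\bm W}_2$. Their error $e=\|\hat{\bm W}_1-\bm W_1\|_F+\|\hat{\bm W}_2-\bm W_2\|_F$ satisfies $\E e^2\le2p\epsilon_0\Delta^2$.

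Let $\hat{\bm Y}$ minimize $\|\hat{\bm W}_2+\hat{\bm Y}\hat{\bm W}_1\|_F$ over matrices of operator norm at most one. The minimum is at most $e$, because $\bm Y$ is a candidate. Hence $\|(\hat{\bm Y}-\bm Y)\bm W_1\|_F\le2e$, and $\E\|\hat{\bm Y}-\bm Y\|_F^2\le Cp\epsilon_0$. After rescaling, this estimates $\sum_k\bm X_k$ with mean squared error at most $CnK^2\epsilon_0$. Markov's inequality with failure probability $1/4$, together with the bound on replacements, gives the claimed distortion.

The users outside $\mathcal H$ have fixed losses, so their bits need not be sent. At every leaf, $d'\bm\beta$ is at most the average of $p$ vectors in $\cC(T,\bm E)$. Therefore $d\bm\beta\in2\cC(T,\bm E)$. \done

\end{document}
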